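# Fixed points of bridge matching by completing the square

Claude

*Autonomous unpublished manuscript*

## Abstract

Bridge matching turns a coupling of two distributions into a Markov diffusion with the same marginals. De Bortoli et al. (2023) showed that this diffusion reproduces the coupling exactly when the coupling is the static Schrödinger bridge. We give a short proof based on one computation with Itô's formula. If the coupling is preserved, the matching drift has the same energy as the drift that is also given the initial point, so the two coincide. At a single intermediate time, this identity already forces the density of the coupling to factorize. The proof needs no entropy on path space, Girsanov theorem, dynamic Schrödinger bridge or theory of reciprocal processes. It also removes two of the three original regularity assumptions.

## 1 Introduction

Bridge matching (Peluchetti, 2021; Liu et al., 2022b) joins paired samples by Brownian bridges and regresses the bridge drift on the current position. The resulting diffusion transports the first marginal to the second, but it may change the pairing. The main result of De Bortoli et al. (2023, Proposition 2, made precise in their Appendix B) is that the pairing survives if and only if it is the static Schrödinger bridge.

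Their proof takes place on path space and rests on three substantial results:

- a Pythagorean identity for the Markovian projection (Shi et al., 2023, Lemma 6), obtained from Doob's $h$-transform and Girsanov's theorem;
- the description of the Markov measures in a reciprocal class (Léonard et al., 2014);
- the existence and structure of the dynamic Schrödinger bridge (Léonard, 2014), which must also be represented by a regular SDE.

We avoid all three by comparing two regressions of the bridge drift. The first, $v$, uses the current position. The second, $u$, also uses the initial position. Completing a square shows that

$$
\text{cost of the new coupling}\le\text{energy of }v\le\text{energy of }u\le\text{cost of the old coupling}.
$$

An optimal coupling cannot be improved, so it is a fixed point. Conversely, at a fixed point $u=v$. Since $u$ is the logarithmic gradient of a Gaussian smoothing of the coupling density, it can ignore the initial position only if this density is a product. A coupling with product density is optimal.

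Section 2 fixes the setting and Section 3 contains the proof. Section 4 credits earlier work, Section 5 treats a Gaussian example outside the original assumptions, and Section 6 concludes. The two classical lemmas we use are proved in the appendix.

**Notation.** We write $q_t$ for the density of $\mathrm N(0,t\,\mathrm{Id})$ on $\mathbb R^d$ and $B$ for a standard Brownian motion. For a path measure $\mathbb P$, the laws at time $t$ and at times $(s,t)$ are $\mathbb P_t$ and $\mathbb P_{s,t}$. For a function $g_t(x_0,x)$, the operators $\nabla$ and $\Delta$ act on $x$. A *coupling* is a probability measure on $\mathbb R^d\times\mathbb R^d$ with the prescribed marginals $\Pi_0,\Pi_1$.

## 2 Background

**Bridge matching.** The reference $\mathbb Q$ is the law of a Brownian motion with noise level $\sigma>0$ started from $\Pi_0$. After rescaling space we may take $\sigma=1$. Other reference diffusions are treated in Appendix C.

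Fix a coupling $\Pi_{0,1}$. Draw $(X_0,X_1)\sim\Pi_{0,1}$, join the two points by a Brownian bridge, and call $\mathbb P$ the law of the path $X$. By the bridge equation (Karatzas and Shreve, 1991, Section 5.6.B),

$$
\mathrm dX_t=\xi_t\,\mathrm dt+\mathrm dB_t,\qquad \xi_t=\frac{X_1-X_t}{1-t},\qquad t<1,
$$

with $B$ independent of $(X_0,X_1)$. The *matching drift* $v$ and the *augmented drift* $u$ are defined by

$$
v_t(X_t)=\mathbb E[\xi_t\mid X_t],\qquad u_t(X_0,X_t)=\mathbb E[\xi_t\mid X_0,X_t].
$$

The Markovian projection $\mathbb P^{\mathcal M}$ is the law of the solution of

$$
\mathrm dY_t=v_t(Y_t)\,\mathrm dt+\mathrm dB_t,\qquad Y_0\sim\Pi_0 .
$$

**Assumption A.** *The measures $\Pi_0,\Pi_1$ have finite second moments. The drift $v$ has a version that is locally Lipschitz on $[0,1)\times\mathbb R^d$ and satisfies $\|v_t(x)\|\le C(1+\|x\|)$.*

Under A, the process $Y$ is well defined and extends continuously to $t=1$. Moreover $\sup_t\mathbb E\|X_t\|^2<\infty$, and $\mathbb E\|\xi_t\|^2=\mathbb E\|X_1-X_0\|^2+td/(1-t)$ is bounded on $[0,T]$ for each $T<1$. The following property is classical and is proved in Appendix A.

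**Lemma 1.** *Under A, $Y_t$ and $X_t$ have the same law for every $t\in[0,1]$. In particular, $\mathbb P^{\mathcal M}_{0,1}$ is a coupling.*

**Schrödinger bridges.** The *cost* of a coupling $\mu$ is

$$
J(\mu)=\mathrm{KL}(\mu\,|\,\mathbb Q_{0,1}),\qquad \mathbb Q_{0,1}(\mathrm dx_0,\mathrm dx_1)=\Pi_0(\mathrm dx_0)\,q_1(x_1-x_0)\,\mathrm dx_1 .
$$

A coupling is the *static Schrödinger bridge* if it minimizes $J$. Since $r\log r$ is strictly convex, there is at most one minimizer of finite cost. De Bortoli et al. start $\mathbb Q$ from Lebesgue measure and assume that $\Pi_0$ has finite entropy. This shifts $J$ by a finite constant and gives the same minimizer.

We use the variational definition of relative entropy (Dupuis and Ellis, 1997, Lemma 1.4.3):

$$
J(\mu)=\sup_F\Big\{\int F\,\mathrm d\mu-\log\int e^F\,\mathrm d\mathbb Q_{0,1}\Big\},\tag{1}
$$

where $F$ ranges over bounded Borel functions. It suffices to take $F\in\mathrm C_c^\infty$, since every bounded Borel function is a $(\mu+\mathbb Q_{0,1})$-a.e. limit of a uniformly bounded sequence in $\mathrm C_c^\infty$.

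A coupling has *product form* if it has a density $f(x_0)k(x_1)$ with respect to $\mathbb Q_{0,1}$, where $f>0$ and $k\ge0$ are finite Borel functions. The next lemma follows from (1) by truncation, see Appendix B.

**Lemma 2.** *A coupling of product form and finite cost is the static Schrödinger bridge.*

**Logarithmic transform.** All our estimates come from the following computation.

**Lemma 3.** *Let $\mathrm dZ_t=\{b_t(Z_t)+\alpha_t\}\,\mathrm dt+\mathrm dB_t$, with $b$ continuous and $\alpha$ progressively measurable. Let $g_t(x_0,x)>0$ be measurable and, for each $x_0$, a $\mathrm C^{1,2}$ solution of $\partial_tg+b\cdot\nabla g+\frac12\Delta g=0$ on $[s,T]\times\mathbb R^d$. Put $w_t=\nabla\log g_t(Z_0,Z_t)$. If $\int_s^T\mathbb E[\|\alpha_t\|^2+\|w_t\|^2]\,\mathrm dt<\infty$, then*

$$
\mathbb E\big[\log g_T(Z_0,Z_T)-\log g_s(Z_0,Z_s)\big]=\int_s^T\mathbb E\big[\alpha_t\cdot w_t-\tfrac12\|w_t\|^2\big]\,\mathrm dt .
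$$

*Proof.* We have $(\partial_t+b\cdot\nabla+\frac12\Delta)\log g=-\frac12\|\nabla\log g\|^2$. Itô's formula, applied conditionally on $Z_0$, gives

$$
\mathrm d\log g_t(Z_0,Z_t)=\big(\alpha_t\cdot w_t-\tfrac12\|w_t\|^2\big)\mathrm dt+w_t\cdot\mathrm dB_t .
$$

The stochastic integral has mean zero because $w$ is square integrable. ∎

## 3 Fixed points of bridge matching

We prove the following statement.

**Proposition 4.** *Under A, the following are equivalent:*

*(a) $\mathbb P^{\mathcal M}_{0,1}=\Pi_{0,1}$;*

*(b) $\Pi_{0,1}$ has product form and finite cost;*

*(c) $\Pi_{0,1}$ is the static Schrödinger bridge.*

The equivalence of (a) and (c) is the theorem of De Bortoli et al. (2023). Their assumption A1 and their moment condition imply A. We do not need their assumptions A2 and A3 on the $h$-transform.

**The augmented drift is a gradient.** Suppose that $J(\Pi_{0,1})<\infty$ and let $h=\mathrm d\Pi_{0,1}/\mathrm d\mathbb Q_{0,1}$. Both measures have first marginal $\Pi_0$, so we can choose $h\ge0$ finite and Borel with $\int h(x_0,y)q_1(y-x_0)\,\mathrm dy=1$ for every $x_0$. For $0<t<1$, set

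$$
\varphi_t(x_0,x)=\int h(x_0,y)\,q_{1-t}(y-x)\,\mathrm dy .
$$

For fixed $x_0$ and for $(t,x)$ in a compact subset of $(0,1)\times\mathbb R^d$, the kernel $q_{1-t}(y-x)$ and each of its derivatives are bounded by a multiple of the wider Gaussian $q_1(y-x_0)$. We may therefore differentiate under the integral. Thus $\varphi$ is positive, smooth in $(t,x)$, and solves $\partial_t\varphi+\frac12\Delta\varphi=0$.

The triple $(X_0,X_t,X_1)$ has law

$$
\Pi_0(\mathrm dx_0)\;q_t(x-x_0)\,\mathrm dx\;h(x_0,y)\,q_{1-t}(y-x)\,\mathrm dy .
$$

Hence $\mathbb P_{0,t}=\varphi_t\,\mathbb Q_{0,t}$, and Bayes' rule gives

$$
u_t(x_0,x)=\int\frac{y-x}{1-t}\,\frac{h(x_0,y)\,q_{1-t}(y-x)}{\varphi_t(x_0,x)}\,\mathrm dy=\nabla\log\varphi_t(x_0,x).\tag{2}
$$

Under $\mathbb Q$, the function $\varphi_t$ is the conditional expectation of $h$ given the positions at times $0$ and $t$. Jensen's inequality for $r\log r$ yields

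$$
0\le\mathrm{KL}(\mathbb P_{0,t}\,|\,\mathbb Q_{0,t})=\mathbb E\log\varphi_t(X_0,X_t)\le J(\Pi_{0,1}).\tag{3}
$$

**Comparison of the two drifts.** For a drift $a$, let $\mathcal E(a)=\frac12\int_0^1\mathbb E\|a_t\|^2\,\mathrm dt$ be its energy along $X$. Assumption A gives $\mathcal E(v)<\infty$. Since $v_t(X_t)=\mathbb E[u_t(X_0,X_t)\mid X_t]$, orthogonality in $L^2$ gives

$$
\mathcal E(u)=\mathcal E(v)+\mathcal E(u-v).\tag{4}
$$

**Proposition 5.** *Under A,*

$$
J(\mathbb P^{\mathcal M}_{0,1})\le\mathcal E(v)\le\mathcal E(u)\le J(\Pi_{0,1}).\tag{5}
$$

*Proof.* The middle inequality follows from (4).

For the first inequality, take $F\in\mathrm C_c^\infty(\mathbb R^{2d})$ and put $g_t(x_0,x)=\int e^{F(x_0,y)}q_{1-t}(y-x)\,\mathrm dy$, with $g_1=e^F$. This function is smooth, and $\log g$ and $\nabla\log g$ are bounded. Apply Lemma 3 to $Y$ on $[0,1]$ with $b=0$. Since $\alpha\cdot w-\frac12\|w\|^2\le\frac12\|\alpha\|^2$,

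$$
\mathbb EF(Y_0,Y_1)\le\mathbb E\log g_0(Y_0,Y_0)+\frac12\int_0^1\mathbb E\|v_t(Y_t)\|^2\,\mathrm dt\le\log\int e^F\,\mathrm d\mathbb Q_{0,1}+\mathcal E(v).
$$

The last step uses Jensen's inequality and Lemma 1. Now take the supremum in (1).

For the last inequality, we may assume $J(\Pi_{0,1})<\infty$. Apply Lemma 3 to $X$ on $[s,T]\subset(0,1)$ with $b=0$, $\alpha=\xi$ and $g=\varphi$. By (2), $w_t=u_t(X_0,X_t)$ is a conditional expectation of $\xi_t$. So it is square integrable on $[s,T]$, and $\mathbb E[\xi_t\cdot w_t]=\mathbb E\|w_t\|^2$. With (3), this gives

$$
\frac12\int_s^T\mathbb E\|u_t(X_0,X_t)\|^2\,\mathrm dt=\mathbb E\log\varphi_T(X_0,X_T)-\mathbb E\log\varphi_s(X_0,X_s)\le J(\Pi_{0,1}).
$$

Let $s\downarrow0$ and $T\uparrow1$. ∎

**The case of equality.** We can now conclude.

*Proof of Proposition 4.* The implication (b) ⇒ (c) is Lemma 2.

(c) ⇒ (a). By (5), the coupling $\mathbb P^{\mathcal M}_{0,1}$ has finite cost, no larger than that of the minimizer $\Pi_{0,1}$. By uniqueness, the two couplings are equal.

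(a) ⇒ (b). The two ends of (5) agree, so all four terms are equal and finite. By (4), $\mathcal E(u-v)=0$. Fix one $t\in(0,1)$ for which $u_t(X_0,X_t)=v_t(X_t)$ almost surely. Since $\varphi_t>0$, the law $\mathbb P_{0,t}$ is equivalent to $\Pi_0\otimes\mathrm{Leb}$. By (2) and continuity in $x$,

$$
\nabla\log\varphi_t(x_0,\cdot)=v_t\qquad\text{for }\Pi_0\text{-a.e. }x_0 .
$$

Let $x_*$ be one such point. Functions with the same gradient differ by a constant, so for $\Pi_0$-a.e. $x_0$,

$$
\varphi_t(x_0,\cdot)=f(x_0)\,\varphi_t(x_*,\cdot),\qquad f(x_0)=\frac{\varphi_t(x_0,0)}{\varphi_t(x_*,0)}.\tag{6}
$$

It remains to undo the Gaussian smoothing. With $\tau=1-t$, for every $z\in\mathbb R^d$,

$$
\int e^{z\cdot y}\,h(x_0,y)\,q_\tau(y)\,\mathrm dy=e^{\tau\|z\|^2/2}\,\varphi_t(x_0,\tau z)<\infty .
$$

A measure with an everywhere finite Laplace transform is determined by that transform. Hence (6) gives $h(x_0,y)=f(x_0)\,h(x_*,y)$ almost everywhere, which is the product form. ∎

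## 4 Related work

**Bridge matching.** The equivalence of (a) and (c), and the use of $u$ for augmented bridge matching, are due to De Bortoli et al. (2023). That Markovian projection lowers relative entropy is known from path-space decompositions (Liu et al., 2022b; Peluchetti, 2023; Shi et al., 2023). The last two papers identify the fixed point of the iterated procedure as a process that is both Markov and reciprocal. Our simplification is to read the factorization directly from the equality case of (5). The chain (5) is modelled on the proof by Liu et al. (2022a) that rectified flow does not increase convex transport costs.

**Entropy and energy.** Conditionally on $X_0$, the drift $u$ is Föllmer's drift, and the outer inequalities in (5) are the two halves of his entropy formula (Föllmer, 1985; Lehec, 2013). The logarithmic transform and the completion of the square come from stochastic control (Fleming, 1978; Borell, 2000). Lehec (2015) notes that they can be combined with (1). Lemma 1 is a case of the mimicking theorem (Gyöngy, 1986; Brunick and Shreve, 2013). Our proof of it is a dual form of the entropy estimate of Bogachev et al. (2016).

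**Product form.** Lemma 2 goes back to Csiszár (1975), and the truncation in its proof is a standard device, see Nutz (2022). Jamison (1974) connected product form with the Markov property of a mixture of bridges. Gushchin et al. (2024) give an elementary version of that connection for a different, discrete-time projection. Our argument uses neither of these last two results.

## 5 A Gaussian example

Let $d=1$, let $\sigma>0$ be arbitrary, and let $\Pi_{0,1}$ be centered Gaussian with unit variances and correlation $\rho\in(0,1)$. Then

$$
v_t(x)=\frac{(1-2t)(\rho-1)-\sigma^2t}{t^2+(1-t)^2+t(1-t)(\sigma^2+2\rho)}\,x .
$$

The denominator is at least $1/2$, so A holds. The cost is finite, and

$$
\log h(x_0,x_1)=\frac{(x_1-x_0)^2}{2\sigma^2}-\frac{(x_1-\rho x_0)^2}{2(1-\rho^2)}+\text{const}.
$$

The density is a product exactly when the coefficient of $x_0x_1$ vanishes. By Proposition 4, the coupling is preserved if and only if $1-\rho^2=\sigma^2\rho$.

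De Bortoli et al. (2023) illustrate this criterion numerically. Their assumption A2 fails here, because $\log h(x_0,\cdot)$ is unbounded for $x_0\ne0$.

## 6 Discussion

The proof shows why noise makes the fixed point unique. For any coupling of finite cost, the positivity of the heat kernel lets every initial point reach every intermediate position. The identity $u=v$ therefore compares all initial points on the whole space. Without noise, paths from different initial points need not meet, and the same identity is much weaker.

## References

- V. I. Bogachev, M. Röckner and S. V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *J. Funct. Anal.* 271, 2016.
- C. Borell. Diffusion equations and geometric inequalities. *Potential Anal.* 12, 2000.
- G. Brunick and S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23, 2013.
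- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 1975.
- V. De Bortoli, G.-H. Liu, T. Chen, E. A. Theodorou and W. Nie. Augmented bridge matching. arXiv:2311.06978, 2023.
- P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, 1997.
- W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4, 1978.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.
- N. Gushchin, D. Selikhanovych, S. Kholkin, E. Burnaev and A. Korotin. Adversarial Schrödinger bridge matching. arXiv:2405.14449, 2024.
- I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71, 1986.
- B. Jamison. Reciprocal processes. *Z. Wahrsch. Verw. Gebiete* 30, 1974.
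- I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus.* Springer, 2nd edition, 1991.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
- J. Lehec. Borell's formula for a Riemannian manifold and applications. arXiv:1512.05992, 2015.
- C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34, 2014.
- C. Léonard, S. Rœlly and J.-C. Zambrini. Reciprocal processes. A measure-theoretical point of view. *Probab. Surv.* 11, 2014.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022a.
- X. Liu, L. Wu, M. Ye and Q. Liu. Let us build bridges: understanding and extending diffusion generative models. arXiv:2208.14699, 2022b.
- M. Nutz. *Introduction to Entropic Optimal Transport.* Lecture notes, Columbia University, 2022.
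- S. Peluchetti. Non-denoising forward-time diffusions. Preprint, 2021.
- S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *J. Mach. Learn. Res.* 24, 2023.
- Y. Shi, V. De Bortoli, A. Campbell and A. Doucet. Diffusion Schrödinger bridge matching. *NeurIPS*, 2023.

## Organization of the appendix

Appendices A and B prove Lemmas 1 and 2. Appendix C, which is not needed for Proposition 4, extends the argument to other reference diffusions.

## A Proof of Lemma 1

Fix $0<T<1$. By cutting off and mollifying $v$, choose smooth compactly supported drifts $b^n$ that converge to $v$ locally uniformly on $[0,T]\times\mathbb R^d$ and satisfy $\|b^n_t(x)\|\le C'(1+\|x\|)$.

Let $Y^n$ solve the equation of $Y$ with $b^n$ in place of $v$, using the same $Y_0$ and $B$. For each sample, Gronwall's lemma confines $Y$ and all the $Y^n$ to one ball. Since $v$ is Lipschitz there, a second application gives $Y^n_T\to Y_T$.

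For $F\in\mathrm C_c^\infty(\mathbb R^d)$, let $g_t(x)=\mathbb E[e^{F(Y^n_T)}\mid Y^n_t=x]$. This is a smooth solution of the backward equation with drift $b^n$, and $\log g$ and $\nabla\log g$ are bounded.

Apply Lemma 3 to $X$ on $[0,T]$ with $b=b^n$ and $\alpha_t=\xi_t-b^n_t(X_t)$. Here $w_t$ depends only on $X_t$, so $\xi_t$ may be replaced by $v_t(X_t)$ in $\mathbb E[\alpha_t\cdot w_t]$. Completing the square and applying Jensen's inequality to $\mathbb E\log g_0(X_0)$ gives

$$
\mathbb EF(X_T)\le\log\mathbb Ee^{F(Y^n_T)}+\frac12\int_0^T\mathbb E\|v_t(X_t)-b^n_t(X_t)\|^2\,\mathrm dt .
$$

By dominated convergence, $\mathbb EF(X_T)\le\log\mathbb Ee^{F(Y_T)}$. Replace $F$ by $\pm\varepsilon F$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $\mathbb EF(X_T)=\mathbb EF(Y_T)$. The case $T=1$ follows from continuity of the paths. ∎

## B Proof of Lemma 2

Let $\Pi_{0,1}$ have finite cost and density $h=f(x_0)k(x_1)$. Let $c_n$ clip $[-\infty,\infty]$ to $[-n,n]$, and set

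$$
F_n(x_0,x_1)=c_n(\log f(x_0))+c_n(\log k(x_1)).
$$

Then $F_n\to\log h$ pointwise. Since $c_n$ is odd, nondecreasing and 1-Lipschitz, $F_n$ lies between $0$ and $\log h$. Hence $|F_n|\le|\log h|\in L^1(\Pi_{0,1})$ and $e^{F_n}\le1+h\in L^1(\mathbb Q_{0,1})$.

The integral of $F_n$ is the same under every coupling $\mu$. By (1) and dominated convergence,

$$
J(\mu)\ge\int F_n\,\mathrm d\Pi_{0,1}-\log\int e^{F_n}\,\mathrm d\mathbb Q_{0,1}\longrightarrow J(\Pi_{0,1}).\qquad∎
$$

## C Other reference diffusions

De Bortoli et al. (2023) prove their theorem for Brownian motion, and state it informally for references of the form $\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sigma_t\,\mathrm dB_t$. Our proof covers this setting too.

Let $b$ and $\sigma>0$ be smooth for $t\in[0,1]$, with all spatial derivatives of $b$ of positive order bounded. Let $\mathbb Q$ be the law of this diffusion started from $\Pi_0$, and let $q_{1|t}(y|x)>0$ be its transition density. The mixture of bridges and its projection solve

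$$
\mathrm dX_t=\{b_t(X_t)+\xi_t\}\,\mathrm dt+\sigma_t\,\mathrm dB_t,\qquad \mathrm dY_t=(b_t+v_t)(Y_t)\,\mathrm dt+\sigma_t\,\mathrm dB_t,
$$

where $\xi_t=\sigma_t^2\nabla\log q_{1|t}(X_1|X_t)$, and $u,v$ are defined from $\xi$ as before.

**Proposition 6.** *Assume A, and that $\int_0^T\mathbb E\|\xi_t\|^2\,\mathrm dt<\infty$ for $T<1$. Assume that $h=\mathrm d\Pi_{0,1}/\mathrm d\mathbb Q_{0,1}$ exists, and put $\varphi_t(x_0,x)=\int h(x_0,y)q_{1|t}(y|x)\,\mathrm dy$, with $\varphi_1=h$. Suppose that, for each $x_0$, this function is positive and continuous on $(0,1]\times\mathbb R^d$, and is $\mathrm C^{1,2}$ on $(0,1)\times\mathbb R^d$ with derivatives given by differentiation under the integral. Then (a), (b) and (c) are equivalent.*

*Proof.* Use the operator $\partial_t+b\cdot\nabla+\frac12\sigma_t^2\Delta$ and put $w_t=\sigma_t^2\nabla\log g_t(Z_0,Z_t)$. Itô's formula gives Lemma 3 with $\mathrm dt$ replaced by $\sigma_t^{-2}\mathrm dt$. Make the same replacement in $\mathcal E$.

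Appendix A applies with approximating drifts $b+b^n$, and Appendix B is unchanged. Bayes' rule gives $u_t=\sigma_t^2\nabla\log\varphi_t$ in place of (2). The proofs of (3), (4) and (5) then apply with $q_{1|t}(y|x)$ in place of $q_{1-t}(y-x)$. The test functions $g$ still have bounded gradient because $\nabla b$ is bounded. This proves (b) ⇒ (c) ⇒ (a).

Under (a), the cost is finite and $u_t=v_t$ almost surely for almost every $t$. Choose such times $t_n\uparrow1$, and a single set of full $\Pi_0$-measure on which $\sigma_{t_n}^2\nabla\log\varphi_{t_n}(x_0,\cdot)=v_{t_n}$ for all $n$. For $x_0$ and $x_*$ in this set, (6) holds at every $t_n$. Letting $n\to\infty$ gives

$$
h(x_0,\cdot)=\frac{h(x_0,0)}{h(x_*,0)}\,h(x_*,\cdot),
$$

which proves (b). ∎
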